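# Multiple Intentions Replace the Model: Minimax Rates for Truly Batch Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The reward of a deterministic expert cannot in general be recovered from her demonstrations in an unknown environment, because the data say nothing about the choices she rejected. We show that this obstacle disappears when many experts with different intentions share the environment. Let rewards be linear in $q$ known features, and let $m$ optimal experts draw their weights independently from an unknown distribution that is within a known factor $\kappa$ of uniform on the simplex. From $n$ trajectories per expert, we compute for each expert a reward that makes her nearly optimal and whose optimal policies are nearly optimal for her true reward. The expected error is $m^{-2/(q-1)}+n^{-1/2}$, up to logarithms and factors polynomial in $q$ and $\kappa$, and this rate is minimax optimal. The method needs no model, policy class, exploratory data or coverage assumption. If the optimal value function lies in a known finite class $\mathcal V$, a second, computationally inefficient estimator needs a number of experts that is only polynomial in $q$ and linear in $\log|\mathcal V|$, up to logarithms.

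## 1 Introduction

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) looks for a reward under which an observed behavior is optimal. Optimality is a comparison with alternatives, so every IRL method needs information about what else the expert could have achieved. Usually this information comes from a model, a simulator or an exploratory dataset. A log of drivers or of social-network users comes with none of these.

Ramponi et al. (2020) study this *truly batch model-free* setting for a population with multiple intentions. Their algorithm, Σ-GIRL, obtains the alternatives from each expert's own randomness. It estimates policy gradients and looks for a reward that makes them vanish. This requires stochastic experts in a known differentiable policy class, and it enforces stationarity rather than optimality. Their finite-sample bound concerns a single expert, and they leave a non-parametric treatment of the intentions open. For deterministic experts the gradients are unavailable, and the known theory for expert-only data is negative (Lazzati et al., 2024a).

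Multiple intentions are normally treated as a complication, to be removed by grouping the experts who agree. We show that the experts who *disagree* supply the missing information. To test whether a policy is optimal for a reward, it suffices to compare it with a policy that is optimal for that reward. In a diverse population, someone is playing approximately such a policy. We do not know who, so we compare with everyone.

We make three contributions.

- **Arbitrary environments (Section 4).** Suppose that rewards are linear in known features and that the distribution of intentions is within a constant factor of uniform. Our algorithm, *Peer IRL*, solves two convex programs per expert and reads only empirical feature expectations. For optimal experts its error is of order $m^{-2/(q-1)}+n^{-1/2}$, up to logarithms and polynomial factors in $q$, whatever the state and action spaces.
- **Structured environments (Section 5).** Suppose that we know a class $\mathcal V$ of candidate value functions, and a reference distribution within a constant factor of the distribution of intentions. The exponential dependence on $q$ then disappears. Apart from the term in $n$, the recovered rewards explain the experts at rate $\log|\mathcal V|/m$ and reproduce their performance at rate $\sqrt{q\log|\mathcal V|/m}$, on average over experts and up to logarithms. This estimator is not computationally efficient.
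- **Lower bounds (Section 7).** The first rate is optimal up to logarithms and polynomial factors in $q$. The other two are optimal up to logarithms, in the worst case over classes and reference distributions.

Section 6 discusses earlier work. All proofs are in Appendix A.

## 2 Preliminaries

**Environment** We consider a Markov Decision Process (MDP) without reward, with arbitrary state and action spaces, unknown dynamics and discount factor $\gamma\in(0,1)$. Rewards have the form $u^T\phi(s,a)$, where $\phi$ is known and $u$ belongs to the simplex $\Delta\subset\mathbb R^q$, $q\ge2$. We write $p=q-1$, and $\lambda$ for the uniform probability on $\Delta$. We assume that $\sum_t\gamma^t\phi(s_t,a_t)\in[0,1]^q$ along every trajectory.

Let $\Pi$ be the set of policies available to the experts. It may contain all policies, and the learner need not know it. Let $K\subseteq[0,1]^q$ be the closure of the set of their feature expectations. The optimal value function is
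$$V(u)=\max_{x\in K}u^Tx,\qquad u\in\mathbb R^q.$$
It is convex and positively homogeneous.

**Experts** There are $m\ge3$ experts, with intentions $\omega_1,\dots,\omega_m$ drawn independently from an unknown distribution $\rho$ on $\Delta$. Expert $i$ plays a policy in $\Pi$ whose feature expectation $\psi_i$ satisfies $\omega_i^T\psi_i\ge V(\omega_i)-\eta$, for a known $\eta\ge0$. She may choose among such policies in any way. Given the intentions and policies, each expert produces $n$ independent trajectories, and $\hat\psi_i$ is the average of their discounted feature sums. Set
$$\alpha=\sqrt{\frac{\log(2qm^3)}{2n}},\qquad \beta=2\alpha+\eta .$$
By Hoeffding's inequality, the event $\mathcal E=\{\max_i\|\hat\psi_i-\psi_i\|_\infty\le\alpha\}$ has probability at least $1-m^{-2}$.

**Diversity** For a probability $\nu$ on $\Delta$ and $\kappa\ge1$, the population is *$(\nu,\kappa)$-diverse* if
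$$\kappa^{-1}\nu\le\rho\le\kappa\,\nu .$$
The learner knows $\nu$ and $\kappa$. This condition concerns intentions only. Most states and actions may never be visited by anyone.

**Losses** We judge a reward $u\in\Delta$ proposed for expert $i$ in two ways:
$$\mathrm{gap}_i(u)=V(u)-u^T\psi_i,$$
$$\mathrm{reg}_i(u)=\max\{V(\omega_i)-\omega_i^Tx:\ x\in K,\ u^Tx=V(u)\}.$$
The *gap* measures how far the expert is from being globally optimal for $u$. Its zero set is her feasible reward set. The *regret* measures how much true return is lost by optimizing $u$, with ties resolved against the learner. Both lie in $[0,1]$ and refer to the true environment. A degenerate reward that makes every policy optimal has zero gap, but it does not in general have small regret.

## 3 Frontier-based approaches to IRL

An optimal expert's weight vector is normal to the Pareto frontier of $K$ at $\psi_i$. Gradient-based methods estimate the tangent directions of this frontier from the Jacobian of the feature expectations (Pirotta and Restelli, 2016). Without a Jacobian, one point on the frontier is not enough.

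**One intention** Take $q=2$ and a single choice between two actions. The first yields features $(\frac12,\frac12)$. The second yields $(1,\frac14)$ in one environment and $(\frac14,1)$ in another. Let all experts have weights $(0,1)$ in the former and $(1,0)$ in the latter. They always take the first action, so the data are identical. The two hidden outcomes average to $(\frac58,\frac58)$. Hence every learner has expected gap at least $1/8$ in one of the environments, for all $m$ and $n$.

**Many intentions** We use the other experts in place of $K$. Define
$$\hat g_i(u)=\max_{j\le m}u^T(\hat\psi_j-\hat\psi_i),\qquad C_i(s)=\{u\in\Delta:\hat g_i(u)\le s\}.$$
The polytope $C_i(s)$ consists of the rewards under which no peer appears to beat expert $i$ by more than $s$. Let $\mathrm{dist}(u)=\min_j\|u-\omega_j\|_1$.

**Lemma 3.1.** *On $\mathcal E$, for every $i$ and every $u\in\Delta$,*
$$\mathrm{gap}_i(u)-\beta-\mathrm{dist}(u)\ \le\ \hat g_i(u)\ \le\ \mathrm{gap}_i(u)+2\alpha .$$
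*In particular, $\omega_i\in C_i(\beta)$.*

For a uniform population, $\mathrm{dist}(u)$ is about $m^{-1/p}$. The lemma bounds the gap of every point of $C_i(\beta)$ at that rate, but it says nothing about regret. We next show that a suitable choice of point squares the rate and controls the regret as well.

## 4 Peer Inverse Reinforcement Learning

The idea is to enlarge $C_i(s)$ until it must contain many of the unobserved intentions. At those intentions $\hat g_i$ is accurate. They surround the center of the polytope, so convexity transfers the accuracy to a neighborhood of the center.

Let $C_0$ be the absolute constant of the $\varepsilon$-net theorem (Appendix A.2), and set
$$\varepsilon_m=\frac{C_0\kappa q^2\log m}{m},\qquad h=8p\,\varepsilon_m^{1/p},\qquad v=4^p\varepsilon_m=\Big(\frac h{2p}\Big)^p .$$

> **Algorithm 1** Peer IRL
>
> **input:** $\hat\psi_1,\dots,\hat\psi_m$, $\beta$, $\kappa$. If $h>1$, return arbitrary weights.
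>
> **for** $i=1,\dots,m$:
> 1. Find the least $s_i\ge\beta$ such that $C_i(s_i)$ contains an ellipsoid of $\lambda$-measure at least $v$.
> 2. Return the center $\hat\omega_i$ of the maximum-volume ellipsoid in $C_i(s_i)$.

Write an ellipsoid as the image of the unit ball of $\mathbb R^p$ under $z\mapsto c+Bz$, with $B$ positive definite. Containment in $C_i(s)$ is then a set of $m+q$ second-order cone constraints on $(c,B,s)$, and $\log\det B$ is concave. Both steps are therefore convex programs in $O(q^2)$ variables. States and actions enter only through the feature sums.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *There is an absolute constant $C$ such that, in every environment, for every $(\lambda,\kappa)$-diverse population and every expert $i$, Algorithm 1 satisfies*
$$\mathbb E\big[\mathrm{gap}_i(\hat\omega_i)+\mathrm{reg}_i(\hat\omega_i)\big]\le 8q\beta+C\kappa q^5\Big(\frac{\kappa\log m}{m}\Big)^{2/(q-1)} .$$

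No smoothness or curvature of the frontier is assumed. The theorem covers finite MDPs, whose frontiers are polyhedral, and continuous problems alike. With three features, as in the Gridworld and Twitter studies of Ramponi et al. (2020), the second term is of order $(\log m)/m$.

The population also determines the entire feasible set of each expert.

**Corollary 4.1.** *If $\rho\ge\lambda/\kappa$, then with probability at least $1-2m^{-2}$ we have $|\hat g_i(u)-\mathrm{gap}_i(u)|\le\beta+2h$ for all $i$ and all $u\in\Delta$.*

We can bound the error in the weights themselves when the gap grows away from $\omega_i$. The rank condition used to analyze Σ-GIRL gives such growth.

**Corollary 4.2.** *Let $\eta=0$ and $\Pi=\{\pi_\theta:\theta\in\mathbb R^d\}$. Suppose that $\theta\mapsto u^T\psi(\theta)$ has a $\Lambda$-Lipschitz gradient for every $u\in\Delta$, and that the Jacobian of $\psi$ at the parameter of expert $i$ has $(q-1)$-th singular value at least $\sigma>0$. Put $\xi=\sigma^2/(2\Lambda(q+1))$.*

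*(a) Every $u\in\Delta$ satisfies $\|u-\omega_i\|_2^2\le\mathrm{gap}_i(u)/\xi$.*

*(b) Suppose that $\mathrm{dist}(u)\le\zeta$ for all $u\in\Delta$ with $\|u-\omega_i\|_2\le r$, where $2\beta+\zeta<\xi r^2$. Then, on $\mathcal E$, every $u\in C_i(\beta)$ satisfies $\|u-\omega_i\|_2^2\le(2\beta+\zeta)/\xi$.*

Part (a) converts Theorem 4.1 into a bound on the weights. Its dependence on $n$ is $n^{-1/4}$, slower than that of Σ-GIRL, but the learner needs neither the policy class nor a Jacobian estimate. Part (b) needs diversity only near $\omega_i$. It applies to clustered populations whose members vary within each cluster.

## 5 Peer IRL in Structured Environments

Theorem 4.1 asks for a number of experts exponential in $q$, which is unavoidable in general (Section 7). We now suppose that the learner knows a finite class $\mathcal V$ of continuous convex functions $\Delta\to[0,1]$, some member of which is within $\alpha$ of $V$ uniformly on $\Delta$. The reference distribution $\nu$ is now arbitrary.

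With polynomially many experts, an intention need not have any close neighbor, so the argument of Section 4 fails. Eliminating candidates is not enough either. The survivors agree with $V$ only on most of $\Delta$, and a reward fitted to one expert may fall where they disagree. We therefore fit all the experts jointly. Each expert receives a simplex of rewards, and we make these simplices as large as the surviving candidates allow. Set
$$\varepsilon_{\mathcal V}=\frac{3\kappa^2\log(m^2|\mathcal V|)}{m}.$$

> **Algorithm 2** Structured Peer IRL
>
> **input:** $\hat\psi_1,\dots,\hat\psi_m$, $\alpha$, $\beta$, $\mathcal V$, $\nu$, $\kappa$.
>
> 1. Let $\mathcal V_1=\{f\in\mathcal V: f(u)\ge u^T\hat\psi_j-2\alpha\text{ for all }u\in\Delta\text{ and all }j\}$.
> 2. Let $\mathcal V_2=\{f\in\mathcal V_1:\nu(f'<f-2\beta)\le\varepsilon_{\mathcal V}/(3\kappa)\text{ for all }f'\in\mathcal V_1\}$. If it is empty, return arbitrary weights.
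> 3. Put $g_{f,j}(u)=(f(u)-u^T\hat\psi_j-3\beta)_+$. Over matrices $B_1,\dots,B_m$, where $B_j$ has columns $b_{j1},\dots,b_{jq}\in\Delta$, maximize
> $$\frac1m\sum_j\log|\det B_j|-\frac{F(B)}{\varepsilon_{\mathcal V}},\qquad F(B)=\max_{f\in\mathcal V_2}\frac1m\sum_{j,k}g_{f,j}(b_{jk}).$$
> 4. Return $\hat\omega_j=\frac1q\sum_kb_{jk}$ for each $j$.

**Theorem 5.1.** *Let the population be $(\nu,\kappa)$-diverse, and let some member of $\mathcal V$ be within $\alpha$ of $V$ on $\Delta$. With probability at least $1-3m^{-2}$, Algorithm 2 satisfies*
$$\frac1m\sum_j\mathrm{gap}_j(\hat\omega_j)\le4\beta+2\varepsilon_{\mathcal V},\qquad \frac1m\sum_j\mathrm{reg}_j(\hat\omega_j)\le8q\beta+10\sqrt{q\,\varepsilon_{\mathcal V}} .$$

An infinite family of environments is handled by taking for $\mathcal V$ an $\alpha$-cover of its value functions. For finite MDPs this gives the following.

**Corollary 5.1.** *Consider an unknown MDP with $S$ states, $A$ actions and features in $[0,1-\gamma]^q$. Let all policies be available, and let the population be $(\nu,\kappa)$-diverse with $\eta=0$. With probability at least $1-3m^{-2}$:*

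- *average gap at most $\epsilon$ is achieved with $m=\tilde O(\kappa^2S^2A/\epsilon)$ and $n=\tilde O(1/\epsilon^2)$;*
- *average regret at most $\epsilon$ is achieved with $m=\tilde O(\kappa^2qS^2A/\epsilon^2)$ and $n=\tilde O(q^2/\epsilon^2)$.*

The experts may all be deterministic. The bounds contain no concentrability coefficient and no minimum visitation probability.

## 6 Related Works

IRL with multiple intentions has mostly been treated as a clustering problem (Babes et al., 2011; Choi and Kim, 2012; Ramponi et al., 2020). The offline theory for one expert obtains its comparisons from the coverage of a behavior policy (Zhao et al., 2024; Lazzati et al., 2024a). Our gap is the reward non-compatibility of Lazzati et al. (2024b).

The closest finite-sample result is that of Tran et al. (2026), who pool tasks with different rewards to weaken coverage requirements. They need no reward features and treat transfer to new dynamics, which we do not. Their analysis assumes finite spaces, known transitions, soft-optimal experts with bounded low-rank logits, and a pooled coverage condition. Sheebaelhamd et al. (2026) pool Pareto-optimal experts to learn policies rather than rewards. Kim et al. (2026) constrain a common reward using several suboptimal demonstrators. Lindner et al. (2024) use the convex hull of the feature expectations of experts with unknown rewards as a safe set. To our knowledge, no earlier work gives rates for recovering rewards from deterministic experts alone in an arbitrary unknown environment.

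Several of our ingredients have precedents. Comparing an expert with finitely many policies goes back to Ng and Russell (2000) and Abbeel and Ng (2004), who generate those policies by planning. Comparing producers with their peers is the basis of data envelopment analysis (Charnes et al., 1978). Chernozhukov et al. (2021) identify preferences in hedonic markets by optimal transport from a specified taste distribution. Kannan et al. (2018) show that diverse contexts can replace exploration in bandits.

On the technical side, the exponent $2/(q-1)$ is the classical one for approximating convex bodies by polytopes (Dudley, 1974; Schütt and Werner, 2003). Centers of knowledge sets are used to control regret in inverse optimization with *known* feasible sets (Besbes et al., 2021; Gollapudi et al., 2021). The determinant argument behind Algorithm 2 adapts the one for barycentric spanners (Awerbuch and Kleinberg, 2008).

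## 7 Lower Bounds

In this section the learner may be randomized, sees complete trajectories, and knows the states, actions and features. The MDPs are finite, all policies are available, and the experts are deterministic and exactly optimal. We write $c$ for a positive absolute constant.

**Theorem 7.1.** *For all $q,m,n$ and every learner, there is an environment in which, with $\rho=\lambda$ known to the learner,*
$$\mathbb E\Big[\frac1m\sum_i\big(\mathrm{gap}_i(\hat\omega_i)+\mathrm{reg}_i(\hat\omega_i)\big)\Big]\ge c\,\big(q^{-5}m^{-2/(q-1)}+q^{-1}n^{-1/2}\big).$$

Theorems 4.1 and 7.1 determine the minimax error up to logarithms and factors polynomial in $q$ and $\kappa$. In particular, reaching error $cq^{-5}/4$ in every environment requires $m\ge2^{q-1}$.

The next result shows that the two different exponents in Theorem 5.1 are both necessary. For a worst-case reference distribution, explaining the experts is quadratically easier than reproducing their performance.

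**Theorem 7.2.** *Let $1\le L\le m$ be integers. For each statement below there are $q=O(\log m)$, a distribution $\nu$ and a class $\mathcal V$ with $\log|\mathcal V|\le L\log(4m)$ such that, for every $n$ and every learner, the statement holds for some environment with $V\in\mathcal V$ and some $(\nu,2)$-diverse population.*

*(a) The expected average gap is at least $cL/m$.*

*(b) The expected average regret is at least $c\sqrt{L/m}$.*

## 8 Discussion and Conclusions

We have shown that diversity of intentions can replace the model, the exploratory data and the policy gradients in batch IRL, and we have determined how many experts this takes. A problem that is unsolvable with one intention becomes solvable in every environment with many.

The results rest on a shared environment, known linear features and the diversity condition. The example of Section 3 shows that the last cannot simply be dropped. In particular, Theorem 4.1 does not cover a population with a few exactly repeated, unknown intentions. Regret is measured in the environment that generated the data, and we make no claim about transfer. We leave open whether the rates of Theorem 5.1 can be attained in polynomial time for finite MDPs.

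## A Proofs

### A.1 Proof of Lemma 3.1

On $\mathcal E$ we have $|u^T(\hat\psi_j-\psi_j)|\le\alpha$ for all $u\in\Delta$ and all $j$. Since $\psi_j\in K$, the upper bound follows.

For the lower bound, let $x\in K$ be optimal for $u$, and let $\omega_j$ be the intention nearest to $u$. Then
$$u^T(x-\psi_j)=\omega_j^T(x-\psi_j)+(u-\omega_j)^T(x-\psi_j)\le\eta+\mathrm{dist}(u).$$
Adding $u^T(\psi_j-\psi_i)\le\hat g_i(u)+2\alpha$ gives the claim. Finally, $\mathrm{gap}_i(\omega_i)\le\eta$ implies $\hat g_i(\omega_i)\le\beta$. ∎

### A.2 Proofs of Section 4

We use two classical results.

- *John's theorem* (John, 1948). If $E$ is the maximum-volume ellipsoid in a convex body $P\subset\mathbb R^p$ and has center $c$, then $P\subseteq c+p(E-c)$. In particular, $\mathrm{vol}(E)\ge p^{-p}\mathrm{vol}(P)$.
- *The $\varepsilon$-net theorem* (Blumer et al., 1989). There is an absolute $C_0\ge1$ such that, for a class of sets of VC dimension at most $D$, with probability at least $1-m^{-2}$ a sample of $m\ge3$ i.i.d. points meets every set in the class of probability at least $C_0D(\log m)/m$.

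Ellipsoids in $\mathbb R^p$ are sublevel sets of quadratic polynomials, so their VC dimension is at most $q(q+1)/2\le q^2$. Let $\mathcal N$ be the event that every ellipsoid in $\Delta$ of $\lambda$-measure at least $\varepsilon_m$ contains some $\omega_j$. Since $\rho\ge\lambda/\kappa$, we have $\Pr(\mathcal N)\ge1-m^{-2}$.

Suppose $h\le1$. For $u\in\Delta$, the simplex
$$T(u)=\frac{u+h\Delta}{1+h}\subseteq\Delta$$
has measure at least $(h/2)^p$. By John's theorem it contains an ellipsoid of measure at least $v$. In particular, step 1 of Algorithm 1 is feasible, and its minimum is attained by compactness.

**Lemma A.1.** *If $h\le1$, then on $\mathcal E\cap\mathcal N$ we have $\mathrm{gap}_i(\hat\omega_i)+\mathrm{reg}_i(\hat\omega_i)\le4qs_i$.*

*Proof.* Let $E$ be the ellipsoid of step 2, with center $c=\hat\omega_i$, and let $E'=c+\frac12(E-c)$.

We first show that $E'\subseteq\mathrm{conv}\{\omega_j:\omega_j\in E\}$. Choose affine coordinates in which $E$ is the unit ball. If $z\in E'$ is outside this hull, there is a unit vector $a$ with $a^T(\omega_j-z)<0$ for all $\omega_j\in E$. The ball of radius $1/4$ about $z+a/4$ lies in $E$ and in $\{y:a^T(y-z)\ge0\}$, so it contains no intention. Its measure is $4^{-p}\lambda(E)\ge\varepsilon_m$, contradicting $\mathcal N$.

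Each $\omega_j\in E$ lies in $C_i(s_i)$ and has $\mathrm{dist}(\omega_j)=0$. Lemma 3.1 gives $\mathrm{gap}_i(\omega_j)\le s_i+\beta\le2s_i$. By convexity, $\mathrm{gap}_i\le2s_i$ on $E'$, and in particular at $c$.

Since $\omega_i\in C_i(s_i)$, John's theorem and the symmetry of $E$ show that $z=c+(c-\omega_i)/(2p)$ lies in $E'$. Let $x\in K$ be optimal for $c$, and put $\ell(u)=u^T(x-\psi_i)$. Then $\ell(c)\ge0$ and $\ell(z)\le\mathrm{gap}_i(z)\le2s_i$. As $\omega_i=(2p+1)c-2pz$, we obtain $\ell(\omega_i)\ge-4ps_i$. Therefore
$$V(\omega_i)-\omega_i^Tx=\mathrm{gap}_i(\omega_i)-\ell(\omega_i)\le\eta+4ps_i\le(4p+1)s_i .$$
The two losses sum to at most $(4p+3)s_i\le4qs_i$. ∎

It remains to bound $s_i$. For $z\in\mathbb R^q$, define the second differences
$$D_k(z;t)=V(z+te_k)+V(z-te_k)-2V(z)\ge0 .$$

**Lemma A.2.** *If $h\le1$, then on $\mathcal E$ we have $s_i\le2\beta+\sum_{k=1}^qD_k(\omega_i;h)$.*

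*Proof.* The formula for $\mathrm{gap}_i$ defines a nonnegative, convex, positively homogeneous function on $\mathbb R^q$. Hence
$$\mathrm{gap}_i\Big(\frac{\omega_i+he_k}{1+h}\Big)\le\mathrm{gap}_i(\omega_i+he_k)+\mathrm{gap}_i(\omega_i-he_k)=D_k(\omega_i;h)+2\,\mathrm{gap}_i(\omega_i).$$
The points on the left are the vertices of $T(\omega_i)$. By convexity and Lemma 3.1, $\hat g_i\le2\alpha+2\eta+\sum_kD_k(\omega_i;h)$ on $T(\omega_i)$. This simplex contains an ellipsoid of measure at least $v$, which proves the bound. ∎

**Lemma A.3.** *For every $k$, $\ \mathbb E_{\omega\sim\lambda}D_k(\omega;h)\le qh^2$.*

*Proof.* Let $Z\in\mathbb R^q$ have independent standard exponential coordinates. Then $Z=R\omega$, where $\omega\sim\lambda$ and $R=\|Z\|_1$ are independent and $\mathbb ER=q$. For fixed $\omega$, the map
$$R\mapsto D_k(R\omega;t)=V(R\omega+te_k)+V(R\omega-te_k)-2RV(\omega)$$
is convex on $R>0$. Jensen's inequality and homogeneity give
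$$\mathbb ED_k(Z;qh)\ge\mathbb ED_k(q\omega;qh)=q\,\mathbb ED_k(\omega;h).$$

Now fix all coordinates of $Z$ but the $k$-th. Along that line, $V$ is a convex function $f$ with slopes in $[0,1]$, so the measure $f''$ has mass at most one. Moreover,
$$f(z+t)+f(z-t)-2f(z)=\int(t-|y-z|)_+\,f''(dy).$$
This is nonnegative, and its integral over $z\in\mathbb R$ is at most $t^2$. The density of $Z_k$ is at most one, so $\mathbb ED_k(Z;t)\le t^2$. Take $t=qh$. ∎

**Proof of Theorem 4.1.** The three lemmas and $\rho\le\kappa\lambda$ give
$$\mathbb E[\mathrm{gap}_i(\hat\omega_i)+\mathrm{reg}_i(\hat\omega_i)]\le4q(2\beta+\kappa q^2h^2)+4m^{-2}.$$
This also holds when $h>1$, since the right side then exceeds 2. Finally,
$$h^2=64p^2(C_0q^2)^{2/p}\Big(\frac{\kappa\log m}m\Big)^{2/p},$$
where $(C_0q^2)^{2/p}\le16C_0^2$, and $m^{-2}\le(\kappa\log m/m)^{2/p}$. ∎

**Proof of Corollary 4.1.** The claim is trivial if $h>1$. Otherwise, on $\mathcal N$ each $T(u)$ contains an intention, so $\mathrm{dist}(u)\le2h$. Apply Lemma 3.1. ∎

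**Proof of Corollary 4.2.** (a) Let $G$ be the Jacobian. Optimality gives $G\omega_i=0$. A gradient step with step size $1/\Lambda$ shows that $\mathrm{gap}_i(u)\ge\|Gu\|_2^2/(2\Lambda)$. Write $u=t\omega_i+w$ with $w\perp\omega_i$, so that $\|Gu\|_2\ge\sigma\|w\|_2$. The coordinates of $u$ and of $\omega_i$ sum to one, so $u-\omega_i=w-(\mathbf 1^Tw)\omega_i$. Hence $\|u-\omega_i\|_2^2\le(1+q)\|w\|_2^2$, and (a) follows.

(b) If $u\in C_i(\beta)$ is within distance $r$ of $\omega_i$, Lemma 3.1 and (a) give $\|u-\omega_i\|_2^2\le(2\beta+\zeta)/\xi<r^2$. Thus $C_i(\beta)$ has no point at distance exactly $r$. It is convex and contains $\omega_i$, so it has no point farther away. ∎

### A.3 Proofs of Section 5

Write $\varepsilon=\varepsilon_{\mathcal V}$, and fix $V^\circ\in\mathcal V$ within $\alpha$ of $V$.

**Lemma A.4.** *With probability at least $1-3m^{-2}$, we have $V^\circ\in\mathcal V_2$ and*
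$$\frac1m\sum_jg_{f,j}(\omega_j)\le\varepsilon\quad\text{for all }f\in\mathcal V_2,\tag{1}$$
$$\mathrm{gap}_j(u)\le g_{V^\circ,j}(u)+4\beta\quad\text{for all }j\text{ and }u\in\Delta.\tag{2}$$

*Proof.* Let $\varepsilon_0=\log(m^2|\mathcal V|)/m$, so that $\varepsilon=3\kappa^2\varepsilon_0$ and the threshold in step 2 is $\kappa\varepsilon_0$. For $f\in\mathcal V$, define the non-random sets
$$L_f=\{f<V^\circ-2\beta\},\qquad U_f=\{f>V^\circ+2\beta\}.$$
Each of the following events has probability at least $1-m^{-2}$.

1. Every $L_f$ with $\rho(L_f)>\varepsilon_0$ contains an intention. The failure probability is at most $|\mathcal V|e^{-m\varepsilon_0}$.
2. Every $U_f$ with $\rho(U_f)\le\kappa^2\varepsilon_0$ contains $\omega_j$ for at most $m\varepsilon$ indices $j$. Indeed, a binomial variable $N$ of mean at most $M=m\kappa^2\varepsilon_0$ satisfies $\Pr(N\ge3M)\le e^{-3M}\mathbb Ee^N\le e^{(e-4)M}\le e^{-m\varepsilon_0}$.

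Work on their intersection with $\mathcal E$. Since $V^\circ(u)\ge u^T\psi_j-\alpha\ge u^T\hat\psi_j-2\alpha$, we have $V^\circ\in\mathcal V_1$. Every $f\in\mathcal V_1$ satisfies, for all $j$,
$$f(\omega_j)\ge\omega_j^T\psi_j-3\alpha\ge V^\circ(\omega_j)-4\alpha-\eta\ge V^\circ(\omega_j)-2\beta .$$
So $L_f$ contains no intention, and $\nu(L_f)\le\kappa\rho(L_f)\le\kappa\varepsilon_0$. This proves $V^\circ\in\mathcal V_2$.

Now let $f\in\mathcal V_2$. Taking $f'=V^\circ$ in step 2 gives $\nu(U_f)\le\kappa\varepsilon_0$, hence $\rho(U_f)\le\kappa^2\varepsilon_0$. If $\omega_j\notin U_f$, then
$$f(\omega_j)-\omega_j^T\hat\psi_j\le2\beta+2\alpha+\eta=3\beta,$$
so $g_{f,j}(\omega_j)=0$. Since $g_{f,j}\le1$ everywhere, (1) follows. Finally, $\mathrm{gap}_j(u)\le V^\circ(u)-u^T\hat\psi_j+2\alpha$ gives (2). ∎

The objective in step 3 is upper semicontinuous on a compact set, and it is finite at $B_j=I$. So a maximizer $B$ exists and its matrices are invertible. Let $w_j=B_j^{-1}\omega_j$. Its coordinates sum to one. Denote the largest by $w_j^+>0$ and the smallest by $w_j^-$.

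**Lemma A.5.** *If (1) holds, then:*

*(i) $F(B)\le2q\varepsilon$;*

*(ii) $\frac1m\sum_jw_j^+\le2$;*

*(iii) for every $R\ge4$, at most a fraction $4/R$ of the experts have $w_j^-\le-R$.*

*Proof.* Replace every column $b_{jk}$ by $(1-t)b_{jk}+t\omega_j$, for $0<t<1$. This multiplies $B_j$ on the right by $(1-t)I+tw_j\mathbf 1^T$, whose determinant is $(1-t)^p$. By convexity and (1), the new value of $F$ is at most $(1-t)F(B)+tq\varepsilon$. Optimality of $B$ gives
$$p\log(1-t)+t\big(F(B)/\varepsilon-q\big)\le0 .$$
Dividing by $t$ and letting $t\to0$ proves (i).

Next fix $t\le1$. For each $j$, choose one index $k(j)$ and a number $t_j\in[0,t]$, and replace only the column $b_{jk(j)}$ by $(1-t_j)b_{jk(j)}+t_j\omega_j$. The determinant is multiplied by $1-t_j+t_jw_{jk(j)}$. The functions $g_{f,j}$ are convex and nonnegative, so by (1) the value of $F$ increases by at most $t\varepsilon$. Optimality gives
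$$\frac1m\sum_j\log|1-t_j+t_jw_{jk(j)}|\le t.\tag{3}$$
For (ii), choose the largest coordinate and $t_j=t$, divide by $t$, and let $t\to0$. For (iii), choose the smallest coordinate, with $t_j=t=4/R$ if $w_j^-\le-R$ and $t_j=0$ otherwise. Each expert of the first kind contributes at least $\log3>1$ to the sum in (3), and the others contribute zero. ∎

**Proof of Theorem 5.1.** Work on the event of Lemma A.4. Let $G_j=\sum_kg_{V^\circ,j}(b_{jk})$. Since $V^\circ\in\mathcal V_2$, part (i) gives $\frac1m\sum_jG_j\le2q\varepsilon$. By convexity and (2), $\mathrm{gap}_j(\hat\omega_j)\le4\beta+G_j/q$. Averaging proves the first bound.

For the second, let $x\in K$ be optimal for $\hat\omega_j$, and put $y_k=b_{jk}^T(x-\psi_j)$. Then $\sum_ky_k\ge0$, and $y_k\le4\beta+g_{V^\circ,j}(b_{jk})$ by (2). Therefore
$$\omega_j^T(\psi_j-x)=-\sum_kw_{jk}y_k\le\sum_k(w_j^+-w_{jk})y_k\le4\beta(qw_j^+-1)+(w_j^+-w_j^-)G_j .$$
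Adding $\mathrm{gap}_j(\omega_j)\le\eta\le4\beta$ gives
$$\mathrm{reg}_j(\hat\omega_j)\le4q\beta w_j^++(w_j^+-w_j^-)G_j .$$

Fix $R\ge4$. By (ii), Markov's inequality and (iii), all but a fraction $6/R$ of the experts have $w_j^+-w_j^-\le2R$. The rest have regret at most one. Hence
$$\frac1m\sum_j\mathrm{reg}_j(\hat\omega_j)\le8q\beta+4Rq\varepsilon+\frac6R .$$
Take $R=(q\varepsilon)^{-1/2}$. If this number is below 4, the claimed bound exceeds one and holds trivially. ∎

**Proof of Corollary 5.1.** Suppose that the initial distributions of two MDPs, and all their corresponding transition rows, are within $\zeta$ in $\ell_1$. Values lie in $[0,1]$, so by the Bellman equation their optimal returns differ by at most $\zeta+\gamma\zeta/(1-\gamma)=\zeta/(1-\gamma)$ for every $u\in\Delta$. The distributions on $S$ points have an $\ell_1$-cover of radius $\zeta$ and size at most $(1+2/\zeta)^S$. Taking $\zeta=\alpha(1-\gamma)$ yields a class with
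$$\log|\mathcal V|\le S(SA+1)\log\Big(1+\frac2{\alpha(1-\gamma)}\Big).$$
Apply Theorem 5.1. ∎

### A.4 Proof of Theorem 7.1

Any finite *menu* of vectors $x\in[0,1]^q$ is realized by an MDP. Its initial state has zero features, and each action leads to an absorbing state with features $(1-\gamma)x/\gamma$. Experts take a fixed action in absorbing states. When the outcome of an action is to be hidden, we include all candidate absorbing states and hide only the transition. Any affine function $\Delta\to[0,1]$ equals $u\mapsto u^Tx$ for some $x\in[0,1]^q$.

We give one random environment for each term of the bound, and bound the expected loss of an arbitrary fixed expert $i$. The theorem follows by averaging over $i$ and taking the larger bound. We condition throughout on the learner's internal randomness.

**The term in $m$.** Identify $u\in\Delta$ with $\bar u=(u_1,\dots,u_p)$, so that $\lambda$ has density $p!$. Let
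$$\delta=\frac{m^{-1/p}}{4p^2},\qquad\theta=\frac1{8p}.$$
Tile the nonnegative orthant with cubes of side $\delta$. Let $Y$ be the set of centers of the cubes that meet the simplex, and let $Q_y$ be the cube centered at $y$. The cubes contained in the simplex cover $\{\bar u\ge0:\sum_k\bar u_k\le1-p\delta\}$. Their total measure is thus at least $(1-p\delta)^p\ge1/2$.

Draw independent fair signs $\sigma_y$. Each $y\in Y$ has a *plain* and a *hidden* action, with scores
$$\ell_y(u)=2y^T\bar u-\|y\|_2^2\qquad\text{and}\qquad\ell_y(u)+\theta\delta\big(\sigma_y(u_1-y_1)+\delta/4\big).$$
Since $\|y\|_1\le5/4$, all scores lie in $[-4,4]$. An action with score $\ell$ has return $(\ell+4)/8$. Experts break ties by a fixed order on the actions.

Let $\bar u\in Q_y$ and $y'\ne y$, and put $J=\|y'-y\|_\infty/\delta\ge1$. In the expression
$$\ell_y(u)-\ell_{y'}(u)=\|\bar u-y'\|_2^2-\|\bar u-y\|_2^2,$$
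every coordinate contributes a nonnegative amount, and one contributes at least $J^2\delta^2-2J\delta\|\bar u-y\|_\infty$. The extra term in the hidden score of $y'$ is at most $\theta\delta^2(J+3/4)\le2\theta J\delta^2$. So the plain score of $y$ exceeds both scores of $y'$ by at least
$$J\delta^2\big(J-2\|\bar u-y\|_\infty/\delta-2\theta\big).\tag{4}$$

We draw two consequences from (4).

First, (4) is positive when $J\ge2$. So an expert whose intention lies outside the block of $3^p$ cubes centered at $y$ never plays the hidden action of $y$, and her choice does not depend on $\sigma_y$. This block has measure at most $p!(3\delta)^p\le3/(4m)$. With probability at least $1/4$, all experts other than $i$ avoid it.

Second, the plain action of $y$ is the unique optimum on
$$R_{y,\sigma_y}=\big\{\|\bar u-y\|_\infty<(\tfrac12-\theta)\delta,\ \ \sigma_y(u_1-y_1)<-\delta/4\big\}.$$
For either sign, this set fills a fraction $(\frac14-\theta)(1-2\theta)^{p-1}\ge\frac1{12}$ of $Q_y$.

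Fix a cube $Q_y$ inside the simplex. Condition on the other signs, on values of the other intentions that avoid the block of $y$, and on $\omega_i\in R_{y,\sigma_y}$. Then $\sigma_y$ is still fair and the data do not depend on it. Neither does the output $u=\hat\omega_i$. Comparison with the hidden action of $y$ gives
$$\mathrm{gap}_i(u)\ge\tfrac18\theta\delta\big(\sigma_y(u_1-y_1)+\delta/4\big),$$
and the right side has conditional mean $\theta\delta^2/32$. The events $\omega_i\in R_{y,\sigma_y}$ are disjoint, so summing over $y$ gives
$$\mathbb E\,\mathrm{gap}_i(\hat\omega_i)\ge\frac12\cdot\frac1{12}\cdot\frac14\cdot\frac{\theta\delta^2}{32}\ge c\,q^{-5}m^{-2/p}.$$

**The term in $n$.** Let the initial state be uniform on $(mn)^2$ states, each carrying an independent hidden fair bit $b_s$. There are two actions, and two absorbing outcomes with feature sums $e_1$ and $e_2$. Action $b_s$ yields $e_1$ with probability $\frac12+a$, and the other action yields it with probability $\frac12-a$, where $a=1/(8\sqrt n)$.

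Let $t=\omega_{i,1}-\omega_{i,2}$. Expert $i$ always plays $b_s$ if $t>0$, and always plays $1-b_s$ otherwise. The other experts act likewise according to their own weights. Read the output $u$ as the guess "$t>0$" when $u_1\ge u_2$, and as "$t<0$" otherwise. A wrong guess incurs regret $2a|t|$. The sign of $t$ is fair and independent of $|t|$, and the representation in Lemma A.3 gives $\mathbb E|t|=\mathbb E|Z_1-Z_2|/q=1/q$.

With probability at least $1/2$, all $mn$ initial states are distinct. Given this, the recorded actions are fair bits, independent of the intentions and the outcomes. The data then depend on $\omega_i$ only through $n$ Bernoulli variables of mean $\frac12+a\,\mathrm{sign}(t)$. The Kullback–Leibler divergence between their two possible laws is
$$2an\log\frac{1/2+a}{1/2-a}\le\frac{32}3na^2=\frac16 .$$
By Pinsker's inequality, the guess is wrong with probability at least $1/4$, whatever the value of $|t|$. Thus $\mathbb E\,\mathrm{reg}_i(\hat\omega_i)\ge\frac12\cdot\frac14\cdot\frac{2a}q=\frac1{32q\sqrt n}$. ∎

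### A.5 Proof of Theorem 7.2

**Common construction.** Let $w=\lceil64\log(4m)\rceil$ and $q=8w$. There are $4m$ sets $S_a\subset\{1,\dots,q\}$ of size $w$ whose pairwise intersections have size at most $w/4$. To see this, form each set by choosing one random element from each of $w$ blocks of size 8. By Hoeffding's inequality a given pair fails with probability at most $e^{-w/32}\le(4m)^{-2}$, and a union bound applies.

Call the indices $a$ *items*. For a parameter $t\in\{\frac12,\frac58\}$, define
$$x_a=\tfrac14\mathbf 1+\tfrac34\mathbf 1_{S_a},\qquad y_{ab}=t\,\mathbf 1_{S_a\cup S_b},\qquad u_a=\mathbf 1_{S_a}/w .$$
For distinct items $a,b,c$,
$$u_a^Tx_a=1,\qquad u_a^Tx_b\le\tfrac7{16},\qquad u_a^Ty_{ab}=t,\qquad u_a^Ty_{bc}\le t/2.\tag{5}$$

Form $L$ disjoint groups of $r$ items, and draw an independent uniform item $\sigma_l$ from each group $l$. The menu has an action $y_{ab}$ for each pair within a group, and for each group a hidden action with outcome $x_{\sigma_l}$. The class $\mathcal V$ consists of the at most $r^L$ resulting value functions. As before, we bound the expected loss of a fixed expert $i$.

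**(a)** Take $r=2$ and $t=\frac12$. Add to every menu the action $x_0$ of one further item $0$. Let $\rho=\nu$ put mass $1/(4m)$ on $u_a$ for each of the $2L$ grouped items, and the remaining mass on $u_0$. By (5), the intention $u_0$ plays $x_0$. In a group $l=\{a,b\}$ with $\sigma_l=b$, the intention $u_b$ plays the hidden action and $u_a$ plays $y_{ab}$.

With probability at least $1/2$, no other expert has an intention in group $l$. Independently, with probability $1/(4m)$, expert $i$ has the intention of this group that plays $y_{ab}$. Given both events, $\sigma_l$ is fair and independent of the data. Since $(x_a+x_b)/2\ge y_{ab}+\frac18\mathbf 1$ coordinatewise, every output has conditional expected gap at least $1/8$. Summing over groups gives $\mathbb E\,\mathrm{gap}_i(\hat\omega_i)\ge L/(64m)$.

**(b)** Take $t=\frac58$ and $r=\lceil\sqrt{2m/L}\,\rceil+1\le4\sqrt{m/L}$, so that $Lr\le4m$. For a pair $\{a,b\}$ within a group, let $u_{ab}$ spread mass $\frac12$ uniformly on each of $S_a\setminus S_b$ and $S_b\setminus S_a$. Then
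$$u_{ab}^Ty_{ab}=u_{ab}^Tx_a=u_{ab}^Tx_b=\tfrac58,\qquad u_{ab}^Tx_c\le\tfrac14+\tfrac34\cdot\tfrac13=\tfrac12\quad(c\ne a,b).$$
No pair action has return above $\frac58$, so $y_{ab}$ is optimal for $u_{ab}$ in every menu.

Each expert chooses a uniform group $l$, and then a type with probability proportional to the following weights.

| Intention | Weight | Optimal action played |
|---|---|---|
| $u_{\sigma_l}$ | 1 | hidden action of $l$ |
| $u_a$, for $a\ne\sigma_l$ | 1 | $y_{a\sigma_l}$ |
| $u_{ab}$, for $\sigma_l\in\{a,b\}$ | 1 | $y_{ab}$ |
| $u_{ab}$, for $\sigma_l\notin\{a,b\}$ | 2 | $y_{ab}$ |

The total weight is $Z=r^2-r+1$. The number of types in a group is $r(r+1)/2\in[Z/2,Z]$. So the population is $(\nu,2)$-diverse, where $\nu$ is the law of the intention of a uniform type in a uniform group. This $\nu$ does not depend on $\sigma$.

Whatever $\sigma$ is, each pair action is played with probability $2/(LZ)$ and each hidden action with probability $1/(LZ)$. Thus the other experts reveal information about $\sigma_l$ only by playing the hidden action of group $l$. Since $LZ\ge2m$, with probability at least $1/2$ none of them does.

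Fix such data for the other experts, the items $\sigma_{l'}$ for $l'\ne l$, and a pair $\{a,b\}$ in group $l$. Consider two cases:

- $\sigma_l=b$, and expert $i$ has type $u_a$;
- $\sigma_l=a$, and expert $i$ has type $u_b$.

Each has conditional probability $1/(rLZ)$. In both, expert $i$ plays $y_{ab}$, so the learner returns the same $u$. By (5), in the first case every action other than a pair containing $a$ loses at least $\frac58-\frac7{16}=\frac3{16}$ of true return. The same holds in the second case with $b$ in place of $a$.

Let $z$ maximize $u^Tz$ over the union of the two menus. Since $y_{ab}\le(x_a+x_b)/2$ coordinatewise, we may choose $z\ne y_{ab}$. If $z=x_b$, it is optimal for $u$ in the first case, where the regret is then at least $3/16$. The case $z=x_a$ is symmetric. Otherwise $z$ is available and optimal for $u$ in both cases. It is not a pair containing both $a$ and $b$, so the regret is at least $3/16$ in one of them.

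These cases are disjoint for different groups and pairs. Summing over them gives
$$\mathbb E\,\mathrm{reg}_i(\hat\omega_i)\ge L\cdot\frac{r(r-1)}2\cdot\frac12\cdot\frac1{rLZ}\cdot\frac3{16}\ge\frac3{128\,r}\ge\frac3{512}\sqrt{\frac Lm}.\qquad∎$$
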